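# CONVEX ARCING IS STABLE: GENERALIZATION WITHOUT CAPACITY BOUNDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Breiman found that the combination of classifiers with the larger margins can have the larger test error, and noted that VC-type bounds exceed one in practice. We develop a theory that does not require the set of predictors to have small capacity. It covers the convex criteria behind Type II arcing and arc-gv, and also convex penalized regression, provided that each instance carries a continuously distributed target. In regression the noise supplies such targets. In classification they are drawn at random, and we show that the results fail with fixed targets.

The main result is that convexity makes the fitted predictor stable at new inputs, however badly it overfits, as long as the criterion determines its predictions. Leave-one-out then estimates the whole test distribution consistently. For least squares this holds with any convex penalty, design and dimension, if the prediction errors are bounded in probability and the training residuals are of an order larger than $1/N$. For arc-x4 with entropy tie-breaking, the estimate has error $O(N^{-1/2})$ for every set of predictors. We also show that the expected gap between test and training error is, within constants, the number of voters divided by $N$, whatever the complexity of the voters.

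## 1. Introduction

Let $h_1,\dots,h_M$ be two-class classifiers and $c$ a probability vector. For an instance $z=(y,x)$, put

$$er(z,c)=\sum_m c_m I(h_m(x)\neq y).$$

The margin is $1-2er(z,c)$. Breiman [1999] showed that arcing algorithms are optimization methods. Type II algorithms, such as arc-x4, minimize a convex sum $\sum_n f(er(z_n,c))$. Arc-gv minimizes $\max_n er(z_n,c)$, whose minimum $\phi^*$ is the value of the prediction game. In his experiments the training margins did not predict which combination would generalize better.

This leaves the following question: *if the predictors are so rich that training and test behavior differ, does the training set still determine the test error?*

### 1.1 Background

The margin bounds of Schapire et al. [1998] and Breiman have since been sharpened; see Høgsgaard [2026] and da Cunha, Larsen and Zou [2026]. They are informative only when a measure of capacity is small compared with $N$.

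The other classical route is stability. If deleting one instance changes the predictions little, leave-one-out is accurate (Devroye and Wagner [1979]). The difficulty is to prove stability. It is known in three main settings:

* classes of small capacity (Caponnetto and Rakhlin [2006]; see also Kur, Putterman and Rakhlin [2023]);
* penalties strong enough to prevent overfitting (Bousquet and Elisseeff [2002]);
* averages of many resampled fits (Soloff, Barber and Willett [2024]).

In the worst-case sense the lasso is unstable (Xu, Caramanis and Mannor [2012]). Stability also cannot be certified from limited data by treating the algorithm as a black box (Kim and Barber [2023]).

For a single convex fit that overfits, the closest results concern regression with dimension proportional to $N$. They include Rahnama Rad, Zhou and Maleki [2020], Patil et al. [2021], Bellec [2023] and Zou et al. [2024]. These assume a Gaussian or similar random-matrix design, and most assume a ridge term.

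### 1.2 Outline of Results

Section 2 sets up the problem. All the proofs rest on one observation: *deleting an instance is the same as moving its target to the value predicted from the other instances.* When targets are continuously distributed, predictions at new inputs can therefore be studied through the training fit, which convexity controls.

Section 3 proves stability for an arbitrary convex penalty. Section 4 gives an unconditional bound when ties are broken by a very small strongly convex term. Section 5 treats maximum-margin solutions, which need a different argument. Section 6 deduces the consistency of leave-one-out.

Section 7 relates the generalization gap to the number of voters. Section 8 gives examples showing that the hypotheses matter, and Section 9 says what remains open. The more technical proofs are in the Appendices.

## 2. Arcing with Targets

**Definition 2.1** *A convex arcing problem consists of a convex set $C$, a score $s(z,c)$ that is affine in $c\in C$, a convex penalty $\Omega:C\to\mathbb R$, and a convex loss $q\ge0$ with $q(0)=0$. An instance is a pair $w=(z,u)$, where the real number $u$ is its target. For a training set $T$, put*

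$$g_T(c)=\sum_{(z,u)\in T}q(s(z,c)-u)+\Omega(c),\qquad V(T)=\min_c g_T(c).$$

We assume that minimizers exist. Let $c_T$ be one of them, chosen without regard to the order of $T$. Measurability is assumed throughout. Instances are independent copies of $W=(Z,U)$, whose law is $P$. The space of inputs, $P$, $C$, $s$ and $\Omega$ may all change with $N$.

The *residual* and the *deleted residual* of instance $n$ are

$$r_n=s(z_n,c_T)-u_n,\qquad e_n=s(z_n,c_{T-n})-u_n.$$

The numbers $q'(r_n)$ are the final, unnormalized weights that an arcing algorithm puts on the instances. In a two-class problem, a negative weight amounts to reversing the label.

Call $q$ *two-sided* if it is differentiable and $q'$ vanishes only at $0$. Call it *one-sided* if $q(x)=0$ for $x\le0$ and $0<q(x)\le\infty$ for $x>0$.

**Example 1. Type II arcing.** Let $C$ be the simplex, $s=er$ and $\Omega=0$. The loss $q(x)=(x^+)^5$ with $u\equiv0$ gives the criterion of arc-x4. The loss $x^+$ with a constant target gives the criterion that Breiman associates with Ji and Ma [1997].

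**Example 2. Arc-gv.** Let $C$ consist of the unnormalized weights $b\ge0$. Let $s(z,b)$ be minus the unnormalized margin, $\Omega(b)=\sum b_m$, and $q(x)=\infty$ for $x>0$. If $u\equiv-1$ and $\phi^*<1/2$, the normalized minimizers are the optimal strategies sought by arc-gv.

**Example 3. Penalized regression.** Let $z$ be the input, $u$ the response and $q(x)=x^2/2$. This includes the lasso, nuclear norm penalties, kernel methods and shape-constrained regression.

Example 3 is used as it stands. In Examples 1 and 2, we draw the targets from a density instead of holding them constant. Breiman [2000] randomized outputs in a similar way, for a different purpose.

**Definition 2.2** *Let $T$ have $N$ instances, let $T'$ be $T$ with its last $\ell$ instances deleted, and let $(Z,U)$ be a new instance. Put $S=s(Z,c_T)$ and $S'=s(Z,c_{T'})$. The instability is*

$$\beta_{N,\ell}=P(U\text{ lies between }S\text{ and }S'),\qquad \beta_N=\beta_{N,1}.$$

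Suppose that the density of $U$ given $Z$ is at least $p$ on an interval. If $\psi$ is $L$-Lipschitz and is constant on each side of that interval, then

$$E|\psi(S)-\psi(S')|\le L\beta_{N,\ell}/p. \tag{2.1}$$

Some condition is needed for stability. If $C$ contains all functions into $[0,1]$, the criterion says nothing about new inputs. The next definition excludes this.

**Definition 2.3** *Put*

$$\omega_N(\delta)=E\sup\{|s(Z,c)-s(Z,c_T)|:\ g_T(c)\le V(T)+\delta\}.$$

*A sequence of problems is determinate if $\lim_{\delta\to0}\limsup_N\omega_N(\delta)=0$.*

Since $g_T$ is a sum, this concerns only those $c$ whose criterion per instance is within $o(1/N)$ of the minimum.

## 3. Stability for Two-Sided Losses

In this section $q$ is two-sided, and minimizers need not be unique.

**Lemma 3.1** *Let $J$ be a subset of $T$, and put $r'_n=s(z_n,c_{T-J})-u_n$ for all $n\in T$. Then*

$$\sum_{n\notin J}(q'(r_n)-q'(r'_n))(r_n-r'_n)\ \le\ D_J:=\sum_{j\in J}q'(r_j)(r'_j-r_j). \tag{3.1}$$

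*If $r_j\ne0$, then $e_j$ has the sign of $r_j$ and $|e_j|\ge|r_j|$.*

**Proof.** Move from $c_T$ toward any $c\in C$ and use the convexity of $\Omega$. This gives

$$\sum_{n\in T}q'(r_n)\,[s(z_n,c)-s(z_n,c_T)]+\Omega(c)-\Omega(c_T)\ge0. \tag{3.2}$$

Take $c=c_{T-J}$, and add the corresponding inequality for $T-J$ with $c=c_T$. The penalties cancel, leaving (3.1).

Each term on the left of (3.1) is non-negative. So $J=\{j\}$ gives $q'(r_j)(e_j-r_j)\ge0$, which is the last assertion. ∎

Both parts of the lemma are familiar. The first is the usual monotonicity inequality of convex optimization. The second is classical for linear smoothers, and Gibbs, Cherian and Candès [2025] use a version of it for quantile regression. Together they control predictions at new inputs.

**Theorem 3.2** *Let $r_1$ and $D_J$ be computed from a sample of $N+1$ instances, with $|J|=\ell$. For $\varepsilon>0$, put $\kappa(\varepsilon)=\varepsilon\min\{q'(\varepsilon),-q'(-\varepsilon)\}$. Then, for every convex arcing problem and every distribution,*

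$$\beta_{N,\ell}\le P(|r_1|\le\varepsilon)+E\min\Big\{1,\ \frac{D_J}{(N+1-\ell)\,\kappa(\varepsilon)}\Big\}. \tag{3.3}$$

**Proof.** Call the sample $T^+$. Any $i\notin J$ can serve as the new instance, with $T=T^+-i$ and $T'=T^+-i-J$. Then $S-u_i$ is the deleted residual of $i$ in $T^+$, and $S'-u_i$ is its deleted residual in $T^+-J$.

If $r_ir'_i>0$, Lemma 3.1 shows that these two numbers have the same strict sign. Hence $u_i$ can lie between $S$ and $S'$ only if $r_ir'_i\le0$.

If also $|r_i|>\varepsilon$, the $i$th term on the left of (3.1) is at least $r_iq'(r_i)\ge\kappa(\varepsilon)$. There are at most $D_J/\kappa(\varepsilon)$ such indices. Average over the $N+1-\ell$ choices of $i$ and take expectations. ∎

**Corollary 3.3** *Fix $q$. Suppose that scores and targets lie in $[0,1]$, and that the density of $U$ given $Z$ lies between fixed constants $p>0$ and $\bar p$ there. Then the problems are determinate if and only if*

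$$\lim_{\varepsilon\to0}\limsup_N P(|r_1|\le\varepsilon)=0. \tag{3.4}$$

*In that case $E|S-S'|\to0$ whenever $\ell=o(N)$.*

**Proof.** Add a new instance $(Z,U)$ to $T$. Let $c^+$ be the new minimizer and $r$ the residual of the added instance. Apply (3.2) to the enlarged sample with $c=c_T$, and use the convexity of $q$. This gives $g_T(c^+)\le V(T)+|q'(r)|$.

Put $\delta=\max|q'(\pm\varepsilon)|$. If $|r|\le\varepsilon$, then $U$ is within $\varepsilon$ of the score of some $c$ with $g_T(c)\le V(T)+\delta$. Therefore

$$P(|r|\le\varepsilon)\le2\bar p\,(\varepsilon+\omega_N(\delta)).$$

Conversely, the scores at $Z$ of all $c$ with $g_T(c)\le V(T)+\delta$ form an interval. If $U$ falls in it, adding the instance raises $V$ by at most $\delta$, so $q(r)\le\delta$. Thus $p\,\omega_N(\delta)\le P(q(r)\le\delta)$. This proves the equivalence.

Finally, $D_J\le\ell\max|q'(\pm1)|$. Apply (3.3) and (2.1). ∎

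Condition (3.4) says that few targets are fitted almost exactly. It can be checked from one fit.

**Proposition 3.4** *Let $q(x)=x^2/2$, let scores and targets lie in $[0,1]$, and let $0<\varepsilon\le1$. With probability at least $1-\delta$ over a training set of size $N$,*

$$\beta_N\le\frac{\#\{n:|r_n|\le3\varepsilon\}}N+\frac1{\varepsilon^2}\Big(\frac1{2N}+\sqrt{\frac{2\log(1/\delta)}N}\Big).$$

**Proof.** See Appendix A.

## 4. Breaking Ties

Say that $\Omega$ *has curvature* $\lambda$ if it is $\lambda$-strongly convex for a norm satisfying

$$|s(z,c)-s(z,c')|\le\|c-c'\|\quad\text{for all }z.$$

In Example 1, the entropy penalty $\lambda\sum c_m\log(Mc_m)$ has curvature $\lambda$, by Pinsker's inequality.

The classical argument bounds the effect of one deletion by $O(1/\lambda)$, so it needs $\lambda\to\infty$. With random targets, $\lambda N\to\infty$ is enough.

**Theorem 4.1** *Let scores and targets lie in $[0,1]$. Let $q'$ be $\Gamma$-Lipschitz on $[-1,1]$, and let $\Omega$ have curvature $\lambda>0$. Fix any $z_1,\dots,z_N$ and any $z$. If the targets are independent, with densities at least $p$ on $[0,1]$, then*

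$$\frac1N\sum_{j=1}^NE\,|s(z,c_T)-s(z,c_{T-j})|^2\le\frac{\Gamma}{4p\lambda N}.$$

**Proof.** Let $c(u)$ be the unique minimizer for the target vector $u$, and put $F(u)=s(z,c(u))$. Strong convexity allows the right side of (3.2) to be replaced by $\frac\lambda2\|c-c_T\|^2$.

Add these inequalities for two target vectors $u$ and $\tilde u$, with residual vectors $r$ and $\tilde r$. Writing $d_n=q'(\tilde r_n)-q'(r_n)$, we get

$$\lambda\|c(\tilde u)-c(u)\|^2\le-\langle d,\tilde r-r\rangle-\langle d,\tilde u-u\rangle\le-\frac{|d|^2}\Gamma+|d|\,|\tilde u-u|\le\frac\Gamma4|\tilde u-u|^2 .$$

Hence $F$ is Lipschitz, and $\sum_j(\partial_jF)^2\le\Gamma/(4\lambda)$ almost everywhere.

Now replace $u_j$ by $s(z_j,c_{T-j})\in[0,1]$. Then $c_{T-j}$ has zero loss on instance $j$, so it minimizes the full criterion. Thus $s(z,c_T)$ and $s(z,c_{T-j})$ are values of $F$ at two points that differ only in coordinate $j$. It follows that, almost surely,

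$$|s(z,c_T)-s(z,c_{T-j})|^2\le\int_0^1(\partial_jF)^2du_j\le\frac1pE\big[(\partial_jF)^2\mid u_n,\ n\ne j\big].$$

Take expectations and sum over $j$. ∎

For arc-x4, $\Gamma=20$. The entropy term raises the average training loss by at most $\lambda\log M/N$. With $\lambda=N^{-1/2}$, this is negligible even when $\log M$ is of order $N$.

## 5. Stability for One-Sided Losses and Arc-gv

The losses of arc-gv and of Ji and Ma are not differentiable, and their residuals pile up at zero. Here stability comes from the instances that receive no weight.

In this section $q$ is one-sided, and $U$ has no atoms given $Z$. The size of $T$ is Poisson with mean $N$. We assume that, for samples of every size, $V$ is finite and the minimizer is unique almost surely. An arbitrarily small strictly convex term in $\Omega$ ensures uniqueness.

We use the Mecke formula (Last and Penrose [2017], Chapter 4). For a Poisson process $\Pi$ with intensity measure $\nu$ of finite mass $|\nu|$, and for $0\le h\le1$, it gives

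$$\int E[h(\Pi+w)-h(\Pi)]\,\nu(dw)=\operatorname{Cov}(|\Pi|,h(\Pi))\le\tfrac12\sqrt{|\nu|}. \tag{5.1}$$

In particular, the laws of $T$ and $T+W$ are within $1/(2\sqrt N)$ in total variation.

Let $R_T=\{(z,u):s(z,c_T)<u\}$ be the region where the target is met with room to spare. Let $B(T)$ be the part of $T$ outside $R_T$.

**Lemma 5.1** *The set $B=B(T)$ has the same minimizer and value as $T$. Given $B$, the rest of $T$ is a Poisson process with intensity $NP$ restricted to $R_B$.*

**Proof.** Adding instances from $R_T$ adds non-negative terms that vanish at $c_T$, so it changes neither minimizer nor value. Deleting such instances changes nothing either. Their terms vanish near $c_T$ on every segment starting at $c_T$, and a convex function that is locally minimal along every such segment is globally minimal.

So a subset $B$ of $T$ equals $B(T)$ exactly when $B(B)=B$ and $T-B\subset R_B$. By the multivariate Mecke formula, for bounded $f$,

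$$Ef(B(T),T-B(T))=\sum_{k\ge0}\frac{N^k}{k!}\int I(B(B)=B)\,e^{-N(1-P(R_B))}\,Ef(B,\Pi_B)\,P^k(dB),$$

where $\Pi_B$ is the Poisson process in the statement. This is the assertion. ∎

This is the familiar stopping-set property. Baldin and Reiß [2016] use it for convex hulls. Campi and Garatti [2023] use its fixed-size counterpart to estimate $P(R_T)$. We use it to show that the region $R_T$ itself hardly moves.

Let $W$ and $W'=(Z',U')$ be new instances, and call $a=V(T+W)-V(T)$ the *price* of $W$. By the Mecke formula, $NP(a\in A)$ is the expected number of training instances with $V(T)-V(T-n)\in A$. Put

$$\tilde\beta_N=P\big(U'\text{ lies between }s(Z',c_T)\text{ and }s(Z',c_{T+W})\big).$$

**Theorem 5.2** *For all $0<a_0\le a_1$,*

$$\tilde\beta_N\le2P(0<a<a_0)+2P(a>a_1)+\frac{4a_1}{a_0\sqrt N}.$$

So the solution is stable whenever most of the positive prices agree to within a factor $o(\sqrt N)$.

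**Proof.** Put $a'=V(T+W+W')-V(T+W)\ge0$ and $\chi(t)=\min\{t/(2a_1),1\}$. Condition on $B(T)=B$ and on $W$. Apply (5.1) to the process in Lemma 5.1, with

$$h(\Pi)=\chi\big(V(B+\Pi+W)-V(B)\big).$$

Since $V(B)=V(T)$, the result is

$$E\big[I(W'\in R_T)\,(\chi(a+a')-\chi(a))\big]\le\frac1{2\sqrt N}.$$

The difference $\chi(a+a')-\chi(a)$ is non-negative. It is at least $a_0/(2a_1)$ when $a\le a_1$ and $a'\ge a_0$.

If $W'\notin R_{T+W}$, then almost surely $c_{T+W}$ has positive loss on $W'$, and uniqueness gives $a'>0$. Therefore

$$P(W'\in R_T\setminus R_{T+W})\le\frac{a_1}{a_0\sqrt N}+P(a>a_1)+P(0<a'<a_0).$$

The total variation bound following (5.1) gives two further inequalities:

$$P(0<a'<a_0)\le P(0<a<a_0)+\frac1{2\sqrt N},$$

$$P(W'\in R_{T+W}\setminus R_T)-P(W'\in R_T\setminus R_{T+W})=EP(R_{T+W})-EP(R_T)\le\frac1{2\sqrt N}.$$

Ties have probability zero, so $\tilde\beta_N$ is the probability that $W'$ lies in exactly one of the two regions. Adding the estimates proves the theorem. ∎

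Small prices are controlled by determinacy. Suppose that the density of $U$ given $Z$ is at most $\bar p$, and that $a_0\le q(\varepsilon)$. If $0<a<a_0$, then

$$U<s(Z,c_T),\qquad s(Z,c_{T+W})-U<\varepsilon,\qquad g_T(c_{T+W})\le V(T)+a_0.$$

Hence, with $\omega_N$ computed for the Poisson sample,

$$P(0<a<a_0)\le\bar p\,(\varepsilon+\omega_N(a_0)). \tag{5.2}$$

If $q$ is fixed and finite, and scores and targets lie in $[0,1]$, then $a\le q(1)$. So determinacy again implies $\tilde\beta_N\to0$. For maximum margins we have the following.

**Corollary 5.3** *Let $\Omega\ge0$ have curvature $1$, let $q(x)\ge x$, and let the density of $U$ given $Z$ be at most $\bar p$. Write $T_{2N}$ for a Poisson sample of mean size $2N$. For $1\le V_0\le N^{3/2}$,*

$$\frac1N\int_N^{2N}\tilde\beta_t\,dt\le2P(V(T_{2N})>V_0)+(5\bar p+7)\Big(\frac{V_0}{N^{3/2}}\Big)^{1/4}.$$

**Proof.** See Appendix B.

To apply this to Example 2, draw the targets uniformly from $[-1,1]$. If separability can fail, use $q(x)=Kx^+$ with any large $K$. Fix a small $\eta>0$, put $\rho=1+\eta/\log M\le2$, and take

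$$\Omega(b)=\frac{e^{2\eta}\|b\|_\rho^2}{2(\rho-1)}.$$

Since $\|b\|_\rho\le\|b\|_1\le e^\eta\|b\|_\rho$, minimizing this under the constraints minimizes $\sum b_m$ to within a factor $e^\eta$. The function $\frac12\|b\|_\rho^2$ is $(\rho-1)$-strongly convex for $\|\cdot\|_\rho$ (Ball, Carlen and Lieb [1994]), so $\Omega$ has curvature $1$.

Let $\theta=1-2\phi^*>0$ be the best minimum margin. An optimal strategy divided by $\theta$ meets every target, so $V\le e^{2\eta}\log M/(2\eta\theta^2)$. The solution is therefore stable for most mean sample sizes as soon as

$$\log M/\theta^2=o_P(N^{3/2}).$$

Breiman's bound is already vacuous when the same quantity reaches $N$.

## 6. Estimating the Generalization Error

For a function $f(c,w)$ with values in $[0,1]$, define the test value and the leave-one-out estimate by

$$G(T)=\int f(c_T,w)\,P(dw),\qquad \hat G(T)=\frac1N\sum_nf(c_{T-n},w_n).$$

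Let $\Delta_n=E[f(c_T,W)-f(c_{T-1},W)]^2$ for a training set of size $n$. The next lemma is standard in substance (Devroye and Wagner [1979], Kumar et al. [2013]).

**Lemma 6.1** $E(\hat G-G)^2\le 1/(2N)+2\Delta_{N-1}+2\Delta_N$.

**Proof.** See Appendix C.

**Theorem 6.2** *Let $f(c,w)=\psi(s(z,c))$, where $\psi:[0,1]\to[0,1]$ is $L$-Lipschitz.*

*i) For determinate problems as in Corollary 3.3, $E(\hat G-G)^2\to0$.*

*ii) Suppose that the hypotheses of Theorem 4.1 hold given the inputs. Then, for every set of predictors and every law of $Z$,*

$$E(\hat G-G)^2\le\frac1{2N}+\frac{\Gamma L^2}{p\lambda(N-1)}.$$

**Proof.** For i), use Corollary 3.3 with $\ell=1$ and $\ell=2$. With the triangle inequality, it shows that $\Delta_N$ and $\Delta_{N-1}$ tend to zero. For ii), Theorem 4.1 gives $\Delta_n\le\Gamma L^2/(4p\lambda n)$. Apply Lemma 6.1. ∎

Taking ramp functions for $\psi$ shows that the test margin distribution is close, in Lévy distance, to the distribution of the deleted margins. The training margins may be far from both.

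Consistency also holds in the setting of Section 5 whenever $\tilde\beta_N\to0$, for $\psi$ as in (2.1). Apply Lemma 6.1 given the sample size, and note that shifting a Poisson size by one or two moves its law by at most $N^{-1/2}$.

In regression, the estimator needs no alteration.

**Theorem 6.3** *Let $q(x)=x^2/2$ and $U=\mu_N(Z)+\xi$, where $\xi$ is independent of $Z$ and has a fixed, everywhere positive density. The function $\mu_N$, the law of $Z$, the convex set and the convex penalty are arbitrary. Suppose that there are numbers $\tau_N$ with $N\tau_N\to\infty$ such that, for samples of sizes $N$ and $N+1$,*

$$e_1,\qquad |r_1|/\tau_N,\qquad \tau_N/|r_1|$$

*are bounded in probability. Then*

$$\sup_t\Big|\frac1N\sum_nI(e_n\le t)-P\big(s(Z,c_T)-U\le t\mid T\big)\Big|\to0\quad\text{in probability}.$$

**Proof.** Use Theorem 3.2 with $\ell=1$ and $\varepsilon=\eta\tau_N$. Here $\kappa(\varepsilon)=\varepsilon^2$ and $D_{\{j\}}\le|r_je_j|=O_P(\tau_N)$. So the second term of (3.3) tends to zero for each $\eta>0$. The upper limit of the first tends to zero with $\eta$. Hence $\beta_{N-1}\to0$ and $\beta_N\to0$.

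Fix $t$ and take $f=I(s-u\le t)$. Its values under two fits differ only if $U+t$ lies between the two scores. The law of $\xi+t$ is absolutely continuous with respect to that of $\xi$, so sets that are unlikely for $\xi$ are uniformly unlikely for $\xi+t$. Conditioning on $T$ and $Z$ therefore gives $\Delta_{N-1},\Delta_N\to0$. Lemma 6.1 proves convergence at each $t$.

The test distribution functions are mixtures of shifts of the distribution function of $-\xi$, so they are equicontinuous. They are tight in probability, because a deleted residual at size $N+1$ is a test residual at size $N$. Monotonicity and a finite grid now give uniform convergence. ∎

In particular, prediction intervals formed from quantiles of the deleted residuals have asymptotically correct coverage, conditionally on the training set.

A ridge term is one way to meet the residual condition. Suppose that $s(z,c)=\langle z,c\rangle$ and that $\Omega$ is $\lambda$-strongly convex in the Euclidean norm. The strengthened form of (3.1) gives $\lambda\|c_T-c_{T-1}\|^2\le r_1(e_1-r_1)$, and hence

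$$|r_1|\le|e_1|\le(1+\|z_1\|^2/\lambda)\,|r_1|.$$

Also, $1/|e_1|$ is bounded in probability, because $\xi$ has a density. So if $\|Z\|^2/\lambda$ and the prediction errors are bounded in probability, the theorem applies with $\tau_N=1$. This is the usual scaling when dimension is proportional to $N$, now with no model for the design.

## 7. A Bound on the Generalization Error

Margin bounds involve the complexity of the voters but not their number. The next result involves their number but not their complexity.

Let $C$ be the simplex on any finite set of predictors with scores in $[0,1]$. Let $\Omega=0$, and let $q$ have a continuous, positive second derivative. Let $k$ be the smallest number of non-zero weights in a minimizer of $g_T$. Put

$$\mathrm{gap}=E|e_1|-E|r_1|.$$

This is the mean absolute test error after training on $N-1$ instances, less the mean absolute training error on $N$ instances.

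**Theorem 7.1** *Suppose that $U$ has a density $p_z$ given $Z=z$.*

*i) If $P(U>t\mid z)\le Hp_z(t)$ for $t\ge0$ and $P(U<t\mid z)\le Hp_z(t)$ for $t\le1$, then*

$$\mathrm{gap}=E|e_1-r_1|\le H\,\frac{Ek-1}N.$$

*ii) If $p_z$ is absolutely continuous on the line and $|p_z'|\le p_z/\sigma$, then*

$$\mathrm{gap}\ge\sigma\,\frac{Ek-1}N.$$

**Proof.** See Appendix D.

Targets in $[0,1]$ with density at least $p$ satisfy i) with $H=1/p$. Laplace targets of scale $\sigma$, centered in $[0,1]$, satisfy both conditions with $H=2\sigma e^{1/\sigma}$. For these targets the gap is of exact order $(Ek-1)/N$.

In Example 1, Markov's inequality gives, for every $\Delta>0$,

$$P\big(er(Z,c_{T-1})\ge\tfrac12\big)\le E\,\frac{\#\{n:er(z_n,c_T)>\frac12-\Delta\}}N+\frac{H(Ek-1)}{N\Delta}. \tag{7.1}$$

The left side bounds the expected generalization error. Neither $M$ nor a VC-dimension appears on the right.

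That the dimension of the active face measures degrees of freedom is known (Meyer and Woodroofe [2000], Zou, Hastie and Tibshirani [2007]). Through Stein's formula it gives the optimism at the training inputs under Gaussian noise (Efron [2004]). What Theorem 7.1 adds is the passage to new inputs, under any distribution.

## 8. Counterexamples

### 8.1 Fixed Targets

Let $Z$ be uniform on a set $\mathcal Z$ of $2N^3$ points, and let $\mathcal Z_0$ be half of it. Take $u\equiv0$ and $q(x)=x^2/2$.

There is one predictor for each $A\subset\mathcal Z$. Its score is $1/2$ on $A$. Off $A$, its score is $3/4$ if $|A\cap\mathcal Z_0|$ is even and $1$ otherwise. Take $\Omega(c)=\sum_Ac_A|A|/16$.

Let $A^*$ be the set of training inputs. All residuals are at least $1/2$, so at every $c$,

$$\frac{\partial g_T}{\partial c_A}-\frac{\partial g_T}{\partial c_{A^*}}\ge\frac{|A^*\setminus A|}8+\frac{|A|-|A^*|}{16}=\frac{|A\triangle A^*|}{16}.$$

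Hence the unique minimizer puts all its weight on $A^*$, and $\omega_N(\delta)\le16\delta$. The problems are determinate and no residual is small.

Yet, with probability tending to one, deleting any training point in $\mathcal Z_0$ changes nearly all test scores by $1/4$. About half of the deleted scores are $3/4$ and half are $1$, while nearly all test scores are equal. So stability and leave-one-out both fail.

The voter bound also fails with fixed targets. Take $\Omega=0$, and use the classifiers that are correct on exactly $N$ points of $\mathcal Z$. One voter fits the training set, and its test error is almost one.

### 8.2 Near Interpolation

Take ordinary least squares with $Z$ standard Gaussian in dimension $N+1-\nu$, where $\nu\ge2$. Let $U$ be standard Gaussian and independent of $Z$. For $N+1$ instances, the residual vector is $-Qu$, where $Q$ projects onto a uniformly random $\nu$-dimensional subspace independent of $u$.

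Given $Q$, the residual $r_i$ is $N(0,Q_{ii})$, and $r_je_j=r_j^2/Q_{jj}$ is $\chi^2_1$. If $\nu\to\infty$, then $NQ_{ii}/\nu\to1$ in probability. Theorem 3.2 with $\varepsilon^2=\sqrt\nu/N$ then gives $\beta_N\to0$.

On the other hand, put $\alpha=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$. Given $Q$, the residuals of $i$ before and after deleting $j$ are jointly Gaussian with correlation $\sqrt{1-\alpha^2}$. Hence $\beta_N=E\arcsin|\alpha|/\pi$. For fixed $\nu$, $\alpha$ converges in law to the cosine of the angle between two random directions in $\mathbb R^\nu$, so $\beta_N$ has a positive limit.

Thus in this family, Theorem 3.2 proves stability exactly when stability holds.

## 9. Remarks

The question in the Introduction has a positive answer for determinate convex criteria with continuous targets. The test distribution is recovered from the deleted fits, whatever the capacity of the predictors. In the setting of Section 7, the number of voters measures how far the training fit departs from it.

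The results have limits. They do not explain why Adaboost beat arc-gv in Breiman's experiments. They concern minimizers, so they do not cover the iterates of Adaboost. In classification they use random targets, and Section 8.1 shows that some such change is needed at this level of generality. The bounds are mostly in expectation, and Section 5 uses a Poisson sample size.

We do not know whether the factor $\sqrt N$ in Theorem 5.2 is best possible, or whether that theorem has an analogue for exact minimum-norm interpolation in regression.

## Appendix A. Certifying Stability from One Fit

**Proof of Proposition 3.4.** All residuals lie in $[-1,1]$, so $r_j(r'_j-r_j)\le1/4$. By (3.1), deleting $\ell$ instances moves the vector of remaining residuals by at most $\sqrt\ell/2$ in Euclidean norm.

Let $n_\varepsilon(T)=\#\{n:|r_n|\le\varepsilon\}$. Compare a sample of size $N+1$ with its first $N$ instances, which we call $T$. At most $1/(4\varepsilon^2)$ of the common residuals differ by more than $\varepsilon$. With Theorem 3.2, this gives

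$$\beta_N\le\frac{En_{2\varepsilon}(T)}N+\frac1{2N\varepsilon^2}.$$

Suppose that $T$ and $T'$ both have size $N$ and differ in $\ell(T,T')$ positions. Compare each with their common part. Their common residuals are then within $\sqrt{\ell(T,T')}$ in norm, so

$$n_{2\varepsilon}(T)\le n_{3\varepsilon}(T')+2\ell(T,T')/\varepsilon^2 .$$

Let $\Phi(T)$ be the infimum of the right side over $T'$. Then $n_{2\varepsilon}\le\Phi\le n_{3\varepsilon}$, and changing one instance changes $\Phi$ by at most $2/\varepsilon^2$. By the bounded differences inequality, with probability at least $1-\delta$,

$$En_{2\varepsilon}\le E\Phi\le n_{3\varepsilon}(T)+\varepsilon^{-2}\sqrt{2N\log(1/\delta)}.\qquad∎$$

## Appendix B. Stability of Maximum-Margin Solutions

**Proof of Corollary 5.3.** Put

$$v=V_0/N^{3/2},\qquad a_0=v^{1/2},\qquad a_1=v^{3/4}\sqrt N.$$

Then $N^{-1/2}\le v^{1/4}\le1$, so $a_0\le a_1$.

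Strong convexity gives $g_T(c)-V(T)\ge\frac12\|c-c_T\|^2$, so $\omega_t(a_0)\le\sqrt{2a_0}$ at every mean sample size $t$. By (5.2) with $\varepsilon=a_0$,

$$2P(0<a<a_0)\le2\bar p\,(a_0+\sqrt{2a_0})\le5\bar p\,v^{1/4}.$$

Let $\bar V=\min\{V,V_0\}$. Differentiating the Poisson probabilities gives

$$\frac d{dt}E\bar V(T_t)=E[\bar V(T_t+W)-\bar V(T_t)].$$

The increment is non-negative, and it equals $a$ unless $V(T_t+W)>V_0$. For $t\le2N$, the monotonicity of $V$ and (5.1) bound the probability of that event by $P(V(T_{2N})>V_0)+1/(2\sqrt N)$. Since $0\le\bar V\le V_0$, Markov's inequality gives

$$\frac1N\int_N^{2N}P(a>a_1)\,dt\le P(V(T_{2N})>V_0)+\frac1{2\sqrt N}+\frac{V_0}{Na_1}.$$

Both $V_0/(Na_1)$ and $a_1/(a_0\sqrt N)$ equal $v^{1/4}$. Average Theorem 5.2 over $t\in[N,2N]$. ∎

## Appendix C. From Stability to Leave-One-Out

**Proof of Lemma 6.1.** For $i\ne j$, put

$$X_i=f(c_{T-i},w_i)-G(T-i),\qquad X_i^j=f(c_{T-i-j},w_i)-G(T-i-j).$$

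Both have mean zero given $T-i$, and $X_i^j$ does not depend on $w_j$. Hence

$$EX_iX_j=E(X_i-X_i^j)(X_j-X_j^i)\le E(X_i-X_i^j)^2\le\Delta_{N-1}.$$

Also $EX_i^2\le1/4$. So the average of the $X_i$ has second moment at most $1/(4N)+\Delta_{N-1}$.

This average differs from $\hat G-G$ by the average of $G(T-i)-G(T)$. By Jensen's inequality, the latter has second moment at most $\Delta_N$. Now use $(x+y)^2\le2x^2+2y^2$. ∎

## Appendix D. The Gap and the Number of Voters

**Proof of Theorem 7.1.** Condition on $z_1,\dots,z_N$. The vectors $(s(z_n,c))_{n\le N}$ form a polytope $K\subset[0,1]^N$. Let $v(u)$ be the minimizer of $\sum_nq(v_n-u_n)$ over $K$. It is unique and continuous in $u$, by strict convexity and compactness.

For a face $\Phi$ of $K$, let $v^\Phi(u)$ minimize the same sum over the affine hull of $\Phi$. Let the columns of $A$ be a basis for the directions of that hull, and put $D=\operatorname{diag}(q''(v_n^\Phi-u_n))$. By the implicit function theorem, $v^\Phi$ is continuously differentiable, with Jacobian

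$$A(A^{\mathsf T}DA)^{-1}A^{\mathsf T}D .$$

For a vertex the Jacobian is zero. In every case, conjugating it by $D^{1/2}$ gives an orthogonal projection. So its diagonal entries lie in $[0,1]$, and its rank and trace equal $\dim\Phi$.

When $v(u)$ is in the relative interior of $\Phi$, it equals $v^\Phi(u)$. Thus $v$ is a continuous selection from finitely many continuously differentiable maps. It is therefore locally Lipschitz. Almost everywhere on the set where $v(u)$ is in the relative interior of $\Phi$, its Jacobian is that of $v^\Phi$.

On that set, $k\le\dim\Phi+1$ by Carathéodory's theorem. If $k\le\dim\Phi$, then $v(u)$ lies in one of finitely many affine subspaces of dimension less than $\dim\Phi$. Since $v^\Phi$ has rank $\dim\Phi$, the preimages of these subspaces are null. Consequently

$$\sum_n\frac{\partial v_n}{\partial u_n}=k-1\quad\text{almost everywhere}.$$

Put $h=\partial v_1/\partial u_1\in[0,1]$. Removing the conditioning and using exchangeability, we get

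$$Eh=(Ek-1)/N. \tag{D.1}$$

Now condition on everything except $u_1$, and regard $v_1$ and $h$ as functions of $u_1$. Write $p=p_{z_1}$, and let $m=s(z_1,c_{T-1})\in[0,1]$.

If $u_1=m$, then $c_{T-1}$ has zero loss on instance 1 and so minimizes the full criterion. Hence $v_1(m)=m$, and

$$v_1(u_1)-m=\int_m^{u_1}h(t)\,dt.$$

So $v_1(u_1)$ lies between $m$ and $u_1$. This gives

$$|e_1|-|r_1|=|e_1-r_1|=|v_1(u_1)-m|.$$

For i), Fubini's theorem shows that the conditional mean of this quantity is

$$\int_m^\infty h(t)P(U>t\mid z_1)\,dt+\int_{-\infty}^mh(t)P(U<t\mid z_1)\,dt\le H\int h(t)p(t)\,dt .$$

For ii), both $p$ and $p'$ are integrable, so $p$ vanishes at infinity. Since $v_1$ is bounded, integration by parts gives

$$\int h(t)p(t)\,dt=-\int(v_1(t)-m)\,p'(t)\,dt\le\frac1\sigma\int|v_1(t)-m|\,p(t)\,dt .$$

Take expectations and use (D.1) in both cases. ∎
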